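\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\veta}{\boldsymbol{\eta}}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\vtheta}{\boldsymbol{\theta}}

\title{Residuals as Angles: A Short Proof of Resampling Consistency for ProbRes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Forecasts built by resampling normalized residuals rely on those residuals having nearly the distribution of the innovations. Wang, Zhang and Wang proved this for ProbRes, their forecasting method for heteroskedastic vector autoregressions: the empirical distribution function of the residuals is uniformly consistent. We give a one-page proof of their theorem at full strength. Each coordinate of a normalized residual is the slope of a planar vector (volatility, error), and we work with the angle of this vector. The fitted angles are close to the true ones at all times simultaneously, and they lie in a bounded interval. Rounding to a finite grid and applying Chebyshev's inequality then completes the proof. No smoothing, truncation, moment condition or uniform limit theorem is used.
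\end{abstract}

\section{Introduction}

Risk assessment for a financial time series calls for a forecast of the whole distribution of its future values. When volatility changes over time, a natural approach is to estimate the conditional mean and volatility, standardize the errors, and simulate future paths from the standardized errors. The ProbRes method of Wang, Zhang and Wang \cite{WZW} does this with general learning algorithms. Its main guarantee \cite[Theorem 4.1]{WZW} says that the empirical cumulative distribution function (CDF) of the normalized residuals $\widehat{\veta}_t$ converges uniformly, in probability, to the CDF of the innovations $\veta_t$.

A proof faces two obstacles. First, the convergence must be uniform over an unbounded set of thresholds. Second, an error in the volatility gets multiplied by the innovation, so $\widehat{\veta}_t-\veta_t$ need not be small for all $t$ even when the estimators are uniformly accurate. Table \ref{table.example} shows an example that satisfies all assumptions of the theorem. There the largest innovation is of order $T^{1/5}$, and the largest residual error diverges. After taking arctangents, the largest error tends to zero.

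\begin{table}[h]
\centering
\caption{Largest error in a scalar sample of size $T$ with Student $t_5$ innovations. The mean is known, the true volatility is $1$, and the fitted volatility is $1+1/\log T$.}
\label{table.example}
\begin{tabular}{cc}
\toprule
$\max_t|\widehat\eta_t-\eta_t|$ & $\max_t|\arctan\widehat\eta_t-\arctan\eta_t|$\\
\midrule
$\max_t|\eta_t|/(1+\log T)\to_p\infty$ & at most $1/\log T$\\
\bottomrule
\end{tabular}
\end{table}

This one substitution removes both obstacles, and our proof has three steps. We first show that the behavior in the right column holds in general. Next, since the arctangent is increasing and bounded, we bracket the residual CDF by finitely many averages of independent indicators. Finally, we apply Chebyshev's inequality to these averages.

The argument has the following advantages.
\begin{itemize}
\item \textbf{No analysis of residual errors:} The difference $\widehat{\veta}_t-\veta_t$ is never expanded, averaged or truncated, and no indicator is smoothed. A single Lipschitz bound in the plane replaces these steps.
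\item \textbf{No imported limit theorems:} The proof does not call on the Glivenko--Cantelli theorem, P\'olya's theorem or the theory of weak convergence.
\item \textbf{Weaker hypotheses at no cost:} The moment conditions in \cite{WZW} are not used, so the same proof covers, for example, Cauchy innovations.
\end{itemize}

\section{Related work and motivations}

The only earlier proof of Theorem \ref{theorem.main} that we know is the one in \cite{WZW}. Residual empirical distributions are a classical subject, however, and two standard methods can also be adapted to prove it. We compare with all three and then give the origin of the ideas used here.

\textbf{Smoothing.} The proof in \cite[Appendix A]{WZW} starts from the multivariate Glivenko--Cantelli theorem. It replaces each indicator by a product of smooth cutoffs and compares the products term by term. It then decomposes $\widehat{\veta}_t-\veta_t$, bounds the time average of the pieces through the first moment of $\veta_t$, and removes the smoothing. We retain only its elementary bounds on the fitted errors and volatilities, displayed in \eqref{eq.inputs} below.

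\textbf{Monotonicity.} A classical method, going back at least to Boldin \cite{Boldin} and developed in \cite{Koul}, moves the estimation error into the threshold of the indicator. Berkes and Horv\'ath \cite{BH} and Beutner, Heinemann and Smeekes \cite[Lemma 1]{BHS} prove consistency for parametric volatility models along these lines. This is the approach closest to ours. With an estimated scale, the displacement of a threshold grows with the threshold, so uniformity requires a further argument after fixed thresholds have been treated. Related results for scalar series include \cite{FZ} for conditional location-scale models, \cite[Lemma 3.2]{PW} for kernel estimators, and \cite{Wu} for neural networks. The last two assume a smooth innovation density.

\textbf{Coupling.} Following Bickel and Freedman \cite{BF} and Freedman \cite{Freedman}, one can pair each residual with its innovation and show that their average distance tends to zero; see also \cite[Lemma 7.3]{SS}. Together with convergence of the empirical law of the innovations, this gives weak convergence. Slutsky's lemma can serve the same purpose without moments. To reach Theorem \ref{theorem.main}, one must then invoke the multivariate P\'olya theorem \cite[Lemma 2.11]{vdV} and transfer it to random CDFs, for instance along almost surely convergent subsequences. Our proof needs none of these intermediate results.

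\textbf{Motivation for using angles.} Measuring the perturbation of a ratio by an angle is a known device in numerical linear algebra. Stewart \cite{Stewart} used it to obtain uniform perturbation bounds, in the chordal metric, for generalized eigenvalues of any size. Normalized residuals are also ratios that can be arbitrarily large, and the same geometry applies. Bracketing on a finite grid is the textbook idea behind the Glivenko--Cantelli theorem \cite[Chapter 19]{vdV}. Our contribution is the observation that, on the angular scale, one bracket absorbs the estimation error and the discretization error together. We have not seen this used for residual distributions.

\section{Residual resampling in ProbRes}
\label{section.setting}

We recall the setting of \cite{WZW}. The data are $\vx_1,\dots,\vx_T\in\R^d$, and the dimension $d$ and the lags $q,s$ are fixed. Inequalities, $\arctan$ and $\lfloor\cdot\rfloor$ act on vectors coordinatewise. We write $\|\cdot\|$ for the Euclidean norm, treating matrices as vectors, and $\to_p$ for convergence in probability as $T\to\infty$.

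\subsection{Training stage}

With $\mX_t=(\vx_{t-1},\dots,\vx_{t-q})$ and $\mZ_t=(\vzeta_{t-1},\dots,\vzeta_{t-s})$, the model is
\begin{equation}
\vx_t=F(\mX_t)+\vzeta_t,\qquad
\zeta_{t,i}=G_i(\mZ_t)\,\eta_{t,i}\quad(i=1,\dots,d),
\label{eq.model}
\end{equation}
where $F:\R^{d\times q}\to\R^d$ and $G_i:\R^{d\times s}\to[0,\infty)$. Training produces estimators $\widehat F$ and $\widehat G_i$, which may depend on the entire sample. The fitted errors and normalized residuals are
\begin{equation}
\widehat{\vzeta}_t=\vx_t-\widehat F(\mX_t)\quad(q<t\le T),\qquad
\widehat\eta_{t,i}=\frac{\widehat\zeta_{t,i}}{\widehat G_i(\widehat{\mZ}_t)}\quad(q+s<t\le T),
\label{eq.residuals}
\end{equation}
where $\widehat{\mZ}_t=(\widehat{\vzeta}_{t-1},\dots,\widehat{\vzeta}_{t-s})$. A ratio with zero denominator may be assigned any real value.

\subsection{Forecasting stage}

Future paths are simulated from the fitted version of \eqref{eq.model}, with innovations drawn uniformly from the $n=T-q-s$ vectors $\widehat{\veta}_t$. Given the data, each draw has the CDF
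\[
\widehat P(\vy)=\frac1n\sum_{t=q+s+1}^T\mathbf 1\{\widehat{\veta}_t\le\vy\},\qquad \vy\in\R^d.
\]

\section{Theoretical justification}

We first describe the geometry behind the proof and then state the theorem.

\subsection{Normalized residuals as slopes}

For each time $t$ and coordinate $i$, consider the planar points
\begin{equation}
\vp_{t,i}=\bigl(G_i(\mZ_t),\ \zeta_{t,i}\bigr),\qquad
\widehat{\vp}_{t,i}=\bigl(\widehat G_i(\widehat{\mZ}_t),\ \widehat\zeta_{t,i}\bigr).
\label{eq.points}
\end{equation}
By \eqref{eq.model} and \eqref{eq.residuals}, the rays from the origin through them have slopes $\eta_{t,i}$ and $\widehat\eta_{t,i}$. Accurate estimation makes the two points close, and a lower bound on the volatility keeps them away from the origin. The rays therefore make a small angle, however steep they are. A large innovation only moves the points farther from the origin, which is why the tails need no separate treatment.

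\subsection{Validity of resampling}

The hypotheses are those of \cite{WZW}: i.i.d.\ innovations with a continuous CDF $P$, uniformly consistent estimators, and smooth volatility functions bounded away from zero. Appendix \ref{section.proof} lists them in full and gives the proof.

\begin{theorem}[{\cite[Theorem 4.1]{WZW}}]
\label{theorem.main}
In model \eqref{eq.model}, Assumptions 1--3 of Appendix \ref{section.proof} imply
\[
\sup_{\vy\in\R^d}|\widehat P(\vy)-P(\vy)|\to_p0 .
\]
\end{theorem}

\begin{remark}
The proof never uses the conditions on the mean and variance in Assumption 1. It uses independence only to compute the variance of a sum, so pairwise independence suffices. The smoothness of the $G_i$ enters only in \eqref{eq.inputs}, where uniform continuity is enough: if $m$ is a common modulus of continuity, replace $L\sqrt s\,a$ by $m(\sqrt s\,a)$ there and in the definition of $r$.
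\end{remark}

\section{Discussion}

The supremum distance between CDFs does not change under a strictly increasing transformation of the coordinates, so one may choose the scale on which residuals are compared with innovations. On the angular scale the estimation errors are uniformly small and the thresholds are bounded. Consistency then reduces to a variance bound for finitely many binomial proportions.

\textbf{Limitations and Future Work.} We keep the assumption of \cite{WZW} that the estimators are consistent uniformly over their whole domains, and we do not verify it for any particular learner. As in \cite{WZW}, the conclusion concerns the resampled innovations, and the volatility matrix is diagonal. Our coordinatewise angles use this diagonal form, so a full volatility matrix would need a different comparison.

\appendix

\section{Proof of Theorem \ref{theorem.main}}
\label{section.proof}

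\textbf{Assumptions:}
\begin{enumerate}
\item The vectors $\veta_t$ are i.i.d., their joint CDF $P$ is continuous, and their coordinates have mean zero and finite variance.
\item The estimation errors
\[
a=\sup_{\mY\in\R^{d\times q}}\|\widehat F(\mY)-F(\mY)\|,\qquad
b=\max_i\sup_{\mY\in\R^{d\times s}}|\widehat G_i(\mY)-G_i(\mY)|
\]
satisfy $a\to_p0$ and $b\to_p0$.
\item Each $G_i$ is continuously differentiable, and there are constants $L<\infty$ and $c>0$ such that $\|\nabla G_i\|\le L$ and $G_i>c$ everywhere.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{theorem.main}]
Put $\vtheta_t=\arctan\veta_t$ and $\widehat{\vtheta}_t=\arctan\widehat{\veta}_t$. Let $Q$ be the CDF of $\vtheta_1$, with marginals $Q_i$, and let $\widetilde Q$ be the empirical CDF of $\vtheta_{q+s+1},\dots,\vtheta_T$. Set $r=a+b+L\sqrt s\,a$, so that $r\to_p0$. Fix $\varepsilon\in(0,1]$. In Steps 1 and 2 we work on the event $\{r\le c\varepsilon/2\}$.

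\medskip
\emph{Step 1: all angles are close.}
We have $\widehat{\vzeta}_t-\vzeta_t=F(\mX_t)-\widehat F(\mX_t)$ for $q<t\le T$. Hence, for $q+s<t\le T$,
\begin{equation}
|\widehat\zeta_{t,i}-\zeta_{t,i}|\le a,\qquad
|\widehat G_i(\widehat{\mZ}_t)-G_i(\mZ_t)|\le b+L\|\widehat{\mZ}_t-\mZ_t\|\le b+L\sqrt s\,a .
\label{eq.inputs}
\end{equation}
So the two points in \eqref{eq.points} are at distance at most $r\le c/2$, and both lie in the half-plane $\{(u,v):u\ge c/2\}$. On this convex set, the gradient of $\arctan(v/u)$ has norm $(u^2+v^2)^{-1/2}\le2/c$. Therefore
\begin{equation}
|\widehat\theta_{t,i}-\theta_{t,i}|\le 2r/c\le\varepsilon
\qquad\text{for all $i$ and all }q+s<t\le T.
\label{eq.angles}
\end{equation}

\medskip
\emph{Step 2: round the threshold.}
Let $\ve=(1,\dots,1)^\top$. For $\vy\in\R^d$, put
\[
\vw=\varepsilon\lfloor\varepsilon^{-1}\arctan\vy\rfloor,\qquad
\vw^-=\vw-\varepsilon\ve,\qquad \vw^+=\vw+2\varepsilon\ve .
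\]
Since $\arctan$ is bounded, the points $\vw^\pm$ range over a finite set $W$ that depends only on $\varepsilon$ and $d$. By \eqref{eq.angles} and $\vw\le\arctan\vy\le\vw+\varepsilon\ve$,
\[
\vtheta_t\le\vw^-\ \Longrightarrow\ \widehat{\veta}_t\le\vy\ \Longrightarrow\ \vtheta_t\le\vw^+ .
\]
Averaging over $t$, and noting that $P(\vy)=Q(\arctan\vy)$, we get
\[
\widetilde Q(\vw^-)\le\widehat P(\vy)\le\widetilde Q(\vw^+),\qquad
Q(\vw^-)\le P(\vy)\le Q(\vw^+).
\]
Define $\omega(\delta)=\sum_{i=1}^d\sup_{u\in\R}\,[Q_i(u+\delta)-Q_i(u)]$. A union bound over the coordinates gives $Q(\vw^+)-Q(\vw^-)\le\omega(3\varepsilon)$, and so
\begin{equation}
\sup_{\R^d}|\widehat P-P|\le\max_{W}|\widetilde Q-Q|+\omega(3\varepsilon).
\label{eq.bound}
\end{equation}

\medskip
\emph{Step 3: both terms are small.}
No $\eta_{1,i}$ has an atom. Indeed, an atom at $u$ would give $\Pr(\eta_{1,i}=u,\ \eta_{1,j}\le M\text{ for all }j\ne i)>0$ for large $M$, which is a jump of $P$. Thus each $Q_i$ is continuous. It is constant on either side of $[-\pi/2,\pi/2]$, hence uniformly continuous. Given $\gamma>0$, we may therefore choose $\varepsilon$ so that $\omega(3\varepsilon)\le\gamma/2$.

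At each point of $W$, the value of $\widetilde Q$ is an average of $n$ i.i.d.\ indicators. Its mean is the value of $Q$ there, and its variance is at most $1/(4n)$. By \eqref{eq.bound} and Chebyshev's inequality,
\[
\Pr\Bigl(\sup_{\R^d}|\widehat P-P|>\gamma\Bigr)
\le\Pr(r>c\varepsilon/2)+\frac{|W|}{n\gamma^2}\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{WZW}
T.~Wang, Y.~Zhang and B.~Wang.
ProbRes: Volatility learning for probabilistic time-series forecasting.
arXiv:2606.02117, 2026.

\bibitem{Boldin}
M.~V. Boldin.
Estimation of the distribution of noise in an autoregression scheme.
\emph{Theory of Probability and its Applications}, 27:866--871, 1982.

\bibitem{Koul}
H.~L. Koul.
\emph{Weighted Empirical Processes in Dynamic Nonlinear Models}.
Second edition, Springer, 2002.

\bibitem{BH}
I.~Berkes and L.~Horv\'ath.
Limit results for the empirical process of squared residuals in GARCH models.
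\emph{Stochastic Processes and their Applications}, 105:271--298, 2003.

\bibitem{BHS}
E.~Beutner, A.~Heinemann and S.~Smeekes.
A residual bootstrap for conditional Value-at-Risk.
arXiv:1808.09125, 2018.

\bibitem{FZ}
C.~Francq and J.-M. Zako\"ian.
Adaptiveness of the empirical distribution of residuals in semi-parametric conditional location scale models.
\emph{Bernoulli}, 28:548--578, 2022.

\bibitem{PW}
D.~N. Politis and K.~Wu.
Multi-step ahead prediction intervals for non-parametric autoregressions via bootstrap: consistency, debiasing and pertinence.
arXiv:2311.00294, 2023.

\bibitem{Wu}
K.~Wu.
Prediction inference of time series with standard ReLU deep neural networks.
arXiv:2608.15362, 2026.

\bibitem{BF}
P.~J. Bickel and D.~A. Freedman.
Some asymptotic theory for the bootstrap.
\emph{Annals of Statistics}, 9:1196--1217, 1981.

\bibitem{Freedman}
D.~A. Freedman.
Bootstrapping regression models.
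\emph{Annals of Statistics}, 9:1218--1228, 1981.

\bibitem{SS}
A.~Sen and B.~Sen.
On testing independence and goodness-of-fit in linear models.
arXiv:1302.5831, 2013.

\bibitem{vdV}
A.~W. van der Vaart.
\emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

\bibitem{Stewart}
G.~W. Stewart.
Perturbation bounds for the definite generalized eigenvalue problem.
\emph{Linear Algebra and its Applications}, 23:69--85, 1979.

\end{thebibliography}

\end{document}
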